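# On-Policy Neural Critics Can Oscillate Forever at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the critic of a neural actor–critic method converges once its network may leave the near-linear regime. We show that it need not. For every depth, we construct a finite ergodic Markov reward process on which on-policy temporal-difference learning, with a fully connected tanh network started from Gaussian weights, oscillates forever. The error stays above a constant although the network can represent the value function. With two or more hidden layers, this holds for the projected algorithm at every sufficiently large width, after a width-dependent scaling of the states. With one hidden layer, no projection is needed, a single instance defeats every width, and Monte Carlo regression succeeds on that instance. The failure persists under Markovian mini-batch sampling and can reverse the actor's expected update at every iteration.

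## I. Introduction

Actor–critic methods estimate a policy gradient with the help of a learned value function. In practice, this critic is a neural network trained by temporal-difference (TD) learning. Ren, Bastianello, Parisini, and Malikopoulos [1] recently analyzed a decentralized method in which each agent trains its own multi-layer critic. Their guarantee rests on a bound stating that the critic's error is controlled by the approximation error of the network and a term that vanishes with the width. We study whether such a bound can hold when the network has to learn its features.

### A. Background on Temporal-Difference Learning

On-policy TD learning [2] converges with linear function approximation [3]. For reversible chains, its mean dynamics are a gradient flow for any approximator [4]. Without reversibility, Tsitsiklis and Van Roy [3] showed that TD can diverge along a spiral-shaped approximator built for that purpose. Brandfonbrener and Bruna [5] generalized the spiral. They also proved that homogeneous networks cannot diverge in this way, and that TD converges when the tangent kernel is well conditioned relative to the irreversibility of the chain.

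These results leave open whether on-policy TD converges for an ordinary wide network, initialized at random, that can represent the value function.

### B. Neural Critics

The finite-time bounds of [6]–[9], and through [9] the bound of [1], concern networks that remain close to their linearization, the lazy regime of [10]. Outside this regime, Agazzi and Lu [11] showed for a two-layer mean-field model that a convergent trajectory has the correct limit. Convergence guarantees with moving features have been studied under a large output scale [12], with added noise [13], and for an episodic scheme with replay and copied targets [14].

### C. Overview of This Work

Our contributions are the following.

- *Multi-layer critics:* At every depth $L\ge2$, projected TD can oscillate forever with constant error. The architecture and initialization are those of [1], and the projection ball contains an arbitrarily accurate critic.
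- *One instance for all widths:* With one hidden layer, unprojected TD fails at every width on a fixed instance whose value function is a single neuron.
- *Markovian sampling:* The failure is permanent for diminishing step sizes and lasts superpolynomially long for a constant step size.
- *Effect on the actor:* The expected policy update can have the wrong sign at every state and every iteration.

### D. Comparison with the State of the Art

Table I lists the closest results. To our knowledge, earlier on-policy counterexamples design the approximator, whereas ours designs the environment for a standard randomly initialized network.

**Table I.** On-policy TD with nonlinear approximation.

| Reference | Approximator | Regime | Conclusion |
|---|---|---|---|
| [3], [5] | Purpose-built spiral | Irreversible chain | Divergence |
| [4] | Arbitrary | Reversible chain | Gradient flow |
| [1], [6]–[9] | Neural network | Near-linear | Finite-time error bound |
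| [11] | Two-layer network | Mean field | Limits are correct if they exist |
| This work | Network of any depth | Features move | Permanent oscillation |

Several ingredients are known. The use of a circulating chain to rotate the error goes back to [3]. The balancedness law of deep linear networks appears in [15], their rank-one escape from small weights in [16], and the time change that makes their dynamics a mirror flow in [17]. We also use the ODE method [18] and first-order averaging [19]. The new step is to choose the chain so that it sustains the rotation and also confines the remaining directions of a wide network.

*Notation.* We write $\mathbf e_1,\mathbf e_2$ for the standard basis of $\mathbb R^2$, $x^\perp=(-x_2,x_1)$, and $\hat x=x/\|x\|$. Matrix norms are Frobenius norms unless stated otherwise. The constant $C$ may change from line to line.

## II. Problem Formulation

### A. Reward process

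A fixed policy induces a *reward process*: a finite set $X\subset\mathbb R^2$, a transition matrix $P$, a reward $r:X\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. Our matrices $P$ have positive entries, so they mix geometrically to a positive stationary distribution $\mu$. Put
$$Q(x,x')=\mu(x)P(x,x'),\qquad \mathcal V=(I-\gamma P)^{-1}r,\qquad \|f\|_\mu^2=\sum_x\mu(x)f(x)^2 .$$
The network receives the state $s=\epsilon x$, where the scale $\epsilon>0$ is small enough that $\|s\|\le1$.

### B. Critic

As in [1], [9], the critic has $L$ hidden layers of width $m$:
$$y^0=\epsilon x,\qquad y^\ell=\frac{1}{\sqrt m}\varrho(\theta^\ell y^{\ell-1}),\qquad V(x,\theta)=\frac1{\sqrt m}b^\top y^L. \tag{1}$$
The initial weights $\theta_0$ have independent $\mathcal N(0,1)$ entries, and $b$ is not trained. Let $\widehat Q_k$ be the empirical distribution of the $k$th batch of $N_c$ consecutive transitions of one trajectory, where $N_c\ge1$ is fixed. The update is
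$$\theta_{k+1}=\mathrm{Proj}_\Theta\Big(\theta_k+m\eta_k\sum_{x,x'}\widehat Q_k(x,x')\big[r(x)+\gamma V(x',\theta_k)-V(x,\theta_k)\big]\nabla_\theta V(x,\theta_k)\Big). \tag{2}$$
Here $\Theta$ is the ball of radius $\tilde\theta\in(0,\infty]$ about $\theta_0$. The approximation error is
$$\varsigma_{\rm approx}=\inf_{\theta\in\Theta}\max_{x\in X}|V(x,\theta)-\mathcal V(x)|.$$

**Assumption 1.** The activation $\varrho$ is odd, bounded, and smooth with bounded derivatives. Its derivative $g=\varrho'$ is positive and nonincreasing on $[0,\infty)$. Moreover, $g(h)=1+c_1h^2+c_2h^4+\mathcal O(h^6)$ with $c_1\ne0$ and $2c_2\ne c_1^2$.

This holds for tanh, with $(c_1,c_2)=(-1,2/3)$, and for arctan, with $(c_1,c_2)=(-1,1)$.

**Assumption 2.** The step sizes are $\eta_k=\eta\bar\eta_k$ for a fixed nonincreasing sequence with $\sum\bar\eta_k=\infty$ and $\sum\bar\eta_k^2<\infty$.

We say that a run *fails at level $c$* if both of the following hold:

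1. $\|V(\cdot,\theta_k)-\mathcal V\|_\mu\ge c$ for every $k\ge0$.
2. At some state with $\mathcal V(x)=0$ and $\mu(x)\ge1/3$, we have $\limsup_kV(x,\theta_k)\ge c$ and $\liminf_kV(x,\theta_k)\le-c$.

**Remark 1.** The radius must grow with the width. In (1), the initial output is $\mathcal O(m^{-1/2})$ in probability. Also, $\|\nabla_\theta V\|=\mathcal O(m^{-1/2})$ as long as the layers have operator norm $\mathcal O(\sqrt m)$. A ball of radius $o(\sqrt m)$ therefore contains only functions close to zero.

## III. Counterexample Design

### A. Circulating chains

We choose $\mathcal V$ first and set $r=(I-\gamma P)\mathcal V$. With $\varphi=V-\mathcal V$ and $f=\nabla_\theta V$, the mean TD direction is
$$\sum_{x,x'}Q(x,x')f(x)\big(\gamma\varphi(x')-\varphi(x)\big).$$
If the chain moves in small steps around a closed curve and $\gamma$ is close to one, this sum approximates a line integral.

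Take closed disks $D_i$ with real weights $\nu_i$. Orient $\partial D_i$ clockwise if $\nu_i>0$ and counterclockwise otherwise. Green's theorem, applied to each component of $f$, gives
$$\mathcal B(f,\varphi):=\sum_i|\nu_i|\oint_{\partial D_i}f\,d\varphi=\sum_i\nu_i\int_{D_i}\langle\nabla f,(\nabla\varphi)^\perp\rangle\,dx. \tag{3}$$
Lemma 1 shows that finite chains approximate every form of this type. The weights may have either sign, so the design problem is linear.

### B. Proposed construction

A small disk at the origin sees only the linear part $\langle z,x\rangle$ of the critic. It makes $z$ rotate around its correct value with almost no damping. Weaker disks, placed where the activation is nonlinear, feed energy into this rotation.

The difficulty is that a wide network could drift in its many other directions until the feed stops. We prevent this in two ways.

- With one hidden layer, four weak disks are chosen so that they also pull the neurons together.
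- With several layers, small states force the weights to grow, and they become nearly rank one. The oscillation repeatedly meets the boundary of $\Theta$, and these contacts shrink the deviation from rank one.

## IV. Convergence Analysis and Discussion

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $L\ge2$, and let $b\sim\mathcal N(0,I_m)$. There exist $c>0$, $R>1$, and a reward process, all independent of $m$, with the following property. Set $\tilde\theta=R\sqrt{Lm}\,\epsilon^{-1/L}$ and fix $\delta>0$. Suppose that*
$$m\ge m_0(\delta),\qquad \epsilon\le\epsilon_0(\delta,m),\qquad \eta\le\eta_*(\delta,m,\epsilon).$$
*Then, with probability at least $1-\delta$, we have $\varsigma_{\rm approx}\le\delta$ and the run (2) fails at level $c$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $L=1$, and let $\tilde\theta=\infty$. There is $c>0$ such that, for every $\delta>0$, there exist a reward process with $\mathcal V(x)=\varrho(x_1)$, a scale $\epsilon$, and $\eta_*>0$ with the following property. For every width $m\ge1$, every $b\in\{-1,1\}^m$, and every $\eta\le\eta_*$, we have $\varsigma_{\rm approx}=0$, and with probability at least $1-\delta$:*

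1. *the run (2) fails at level $c$;*
2. *gradient flow on the Monte Carlo loss $\|V-\mathcal V\|_\mu^2$, started from the same weights, eventually has $\|V-\mathcal V\|_\mu\le\delta$.*

For a constant step size $\eta_k=\eta$, the error bound $\|V(\cdot,\theta_k)-\mathcal V\|_\mu\ge c$ in both theorems holds for all $k\le\exp(\eta^{-1/2})$.

Next, consider two actions and the policy that plays action 1 with probability $\pi=1/(1+e^{-\omega})$. Let $J(\omega)$ be its discounted return from $\mathbf e_1$. As in [1], the actor multiplies the score by the TD error. Let $\bar g_k(x,\omega)$ be the conditional mean of this product at state $x$ under the critic $\theta_k$.

**Corollary 1.** *In the setting of Theorem 2, for every sufficiently small $\alpha>0$ there is a two-action Markov decision process with the following properties. The approximation error is $\mathcal O(\alpha^2)$ uniformly in $\omega$, and the range of $J$ has length of order $\alpha$. For every width and every adaptively chosen sequence of policies, with probability at least $1-\delta$,*
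$$\bar g_k(x,\omega)\,J'(\omega)\le-J'(\omega)^2<0\qquad\text{for all }k,\ x,\ \omega .$$

*Proof.* Theorem 2 and Corollary 1 are proved in Appendix B, and Theorem 1 in Appendices C–F. ∎

### A. Discussion

*a) Comparison with [1], [9].* Those bounds treat the radius as a constant, so Theorem 1 does not contradict them. By Remark 1, however, a constant radius cannot make both $\varsigma_{\rm approx}$ and $m^{-1/2}$ small for a fixed nonzero value function. Theorem 1 shows that no bound vanishing with $\varsigma_{\rm approx}$, $1/m$, and the step size holds uniformly in the radius and the state scale. Every iterate is inaccurate, so returning a random iterate does not help.

*b) Source of the failure.* Sampling is on-policy, the value function is representable, and the oscillation is already present in the mean dynamics. In Theorem 2, regression with the same network succeeds. The failure comes from combining bootstrapping, irreversibility, and moving features.

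*c) Scope.* The discount factor is close to one, and we have not optimized the number of states. Rewards take both signs, as in [9]. Theorem 1 uses the projection and a state scale that shrinks with the width. Theorem 2 needs neither, but uses output weights $\pm1$, which [9] allows. Neither theorem covers ReLU.

## V. Concluding Remarks

We showed that on-policy TD with a standard neural critic can fail to converge at every depth, even when the network is wide, randomly initialized, and able to represent the value function. Guarantees for critics that learn features therefore need further assumptions on the problem or a change to the algorithm.

It remains open whether one fixed instance defeats deep unprojected critics at all widths, and how small the discount factor of a counterexample can be.

## Appendix A: Finite Chains and Markovian Sampling

**Lemma 1.** *Fix the disks and weights in (3), a finite set $X_0$, and a disk $\Omega$ containing the $D_i$, $X_0$, $\mathbf e_1$, and $\mathbf e_2$. For every large $n$, there are a chain on a finite set $X$ with $X_0\subset X\subset\Omega$, a discount factor $\gamma<1$, and $Z>0$ such that $P$ has positive entries, $\mu(\mathbf e_1),\mu(\mathbf e_2)\ge1/3$, and*
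$$\Big\|Z\sum_{x,x'}Q(x,x')f(x)\big(\gamma\varphi(x')-\varphi(x)\big)-\mathcal B(f,\varphi)\Big\|\le\frac{C}{\sqrt n}\|f\|_{C^{1/2}(\Omega)}\|\varphi\|_{C^1(\Omega)} .$$
*Here $f$ may take values in any Euclidean space, and $C$ does not depend on that space or on $n$.*

*Proof.* Let $X$ consist of $X_0$, $\mathbf e_1$, $\mathbf e_2$, and $n$ equally spaced points on each $\partial D_i$. Add up three fluxes:

- $|\nu_i|$ on each step along the oriented circle $\partial D_i$;
- $n^{-4}$ on every ordered pair of points;
- $n^2$ on each of the self-loops at $\mathbf e_1$ and $\mathbf e_2$.

Inflow equals outflow at every point. Dividing by the total flux $Z=2n^2+\mathcal O(n)$ therefore gives the stationary edge measure $Q$ of a chain, and $\mu(\mathbf e_i)\to1/2$.

Take $\gamma=1-n^{-3}$ and normalize $f,\varphi$ to have norm one. Replacing $\gamma$ by one changes the scaled sum by $\mathcal O(1/n)$. The self-loops then contribute nothing, and the uniform flux contributes $\mathcal O(n^{-2})$. What remains is a Riemann–Stieltjes sum for (3), with error $\mathcal O(n^{-1/2})$. ∎

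We absorb constant factors such as $Z$ into the unit of time. The *mean flow* of (2) is the differential equation obtained by replacing $\widehat Q_k$ by $Q$. On the boundary of the ball, it includes a normal term that keeps the solution inside. Normal cones of convex sets are monotone. Hence, if a Lipschitz field is perturbed by at most $\zeta$, the two projected solutions satisfy
$$\tfrac{d}{dt}\|z-z'\|\le C\|z-z'\|+\zeta. \tag{4}$$

Call a run *$\zeta$-regular* if $\eta_k\le\zeta$ for all $k$, and $\|\sum_{k\in I}\eta_k(\widehat Q_k-Q)\|\le\zeta$ for every interval $I$ with $\sum_{k\in I}\eta_k\le1$.

**Lemma 2.** *(a) For fixed $\zeta$, the probability of $\zeta$-regularity tends to one as $\eta\to0$. With a constant step size, the same holds up to step $\exp(\eta^{-1/2})$.*

*(b) Consider $z_{k+1}=\mathrm{Proj}\big(z_k+\eta_k\sum_e\widehat Q_k(e)\Phi_e(z_k)\big)$, where $e$ ranges over transitions and the $\Phi_e$ are bounded and Lipschitz. Given $T,d>0$, there is $\zeta>0$ such that every interpolated $\zeta$-regular run stays within $d$, for time $T$, of the mean flow started at any of its points. Without projection, this holds in any norm, with $\zeta$ independent of the dimension.*

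*Proof.* (a) The transitions form a finite ergodic chain. Its Poisson equation and summation by parts write $\sum_{k\in I}\eta_k(\widehat Q_k-Q)$ as $\mathcal O(\eta)$ plus a martingale sum with increments $\mathcal O(\eta_k)$. Under Assumption 2, Doob's inequality bounds the failure probability by $C\zeta^{-2}\sum\eta_k^2$. For $K$ constant steps, Azuma's inequality bounds it by $CK^2\exp(-\zeta^2/(C\eta))$.

(b) The sequence $\Phi_e(z_k)$ has bounded variation over time $T$. With $\bar\Phi=\sum_eQ(e)\Phi_e$, summation by parts gives
$$z(t)=z(t_0)+\int_{t_0}^t\big(\bar\Phi(z)-\mathsf n\big)\,dt'+\mathcal O(\zeta),$$
where $\mathsf n$ is the bounded projection term. If $\mathsf n=0$, Grönwall's inequality finishes the proof.

Otherwise, $\langle\mathsf n,z-y\rangle\ge-C\zeta$ for all $y$ in the ball. Along any sequence with $\zeta\to0$, a subsequence has $z$ converging uniformly and $\mathsf n$ converging weakly. The limit solves the mean flow, whose solution is unique by (4). ∎

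It therefore suffices to treat regular runs. A finite regular run can be continued with $\widehat Q_k=Q$, which gives the statements for a constant step size.

## Appendix B: One Hidden Layer

Set $w_j=\epsilon b_j\theta_j\in\mathbb R^2$, where $\theta_j$ is the $j$th row of $\theta^1$. Since $\varrho$ is odd, $V(x)=\frac1m\sum_j\varrho(\langle w_j,x\rangle)$. The choice $w_j=\mathbf e_1$ represents $\mathcal V$ exactly.

By (3), an infinitesimal disk at $x$ with unit total weight contributes $\frac1m\sum_lK_x(w_j,w_l)$ to $\dot w_j$, where
$$K_x(v,w)=\nabla_v\big[k_x(v,w)-k_x(v,\mathbf e_1)\big],\qquad k_x(v,w)=g(\langle v,x\rangle)\,g(\langle w,x\rangle)\,\langle v,w^\perp\rangle .$$
In particular, $K_0(v,w)=(w-\mathbf e_1)^\perp$.

An overline denotes the average over $t\in[0,2\pi]$, with $\mathbf n=(\cos t,\sin t)$ and $w=\mathbf e_1+\rho\mathbf n$. Define
$$A_x(\rho)=\overline{\langle\mathbf n,K_x(w,w)\rangle},\qquad H_x(\rho)=\overline{\nabla_vK_x(w,w)} .$$
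The scalar $A_x$ governs the radius of the rotation, and the symmetric matrix $H_x$ governs the spread of the neurons. Since $k_x$ is antisymmetric, its mixed Hessian has zero trace on the diagonal. The divergence theorem, applied to $w\mapsto K_x(w,w)$, then gives
$$\operatorname{tr}H_x(\rho)=A_x'(\rho)+A_x(\rho)/\rho. \tag{5}$$

**Lemma 3.** *The pairs $(A_x(1),H_x(1))$, $x\in\mathbb R^2$, span $\mathbb R\times\mathrm{Sym}_2$.*

*Proof.* Rotate coordinates so that $x=(q,0)$ and the target $\mathbf e_1$ becomes $w^*=(\sin\phi,\cos\phi)$. Write $g_*=g(q\sin\phi)$. Evaluate $g,g',g''$ at $q(\sin\phi+\rho\cos t)$, and put $U=gw-g_*w^*$. Direct differentiation gives
$$K_x(w,w)=g'\langle w,U^\perp\rangle x+gU^\perp,$$
$$\nabla_vK_x(w,w)=g''\langle w,U^\perp\rangle xx^\top+g'\big(x(U^\perp)^\top+U^\perp x^\top\big),$$
where $\langle w,U^\perp\rangle=g_*\rho(\cos\phi\cos t-\sin\phi\sin t)$. Terms that are odd in $\sin t$ average to zero, so
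$$A_x(\rho)=\cos\phi\,\Big[q\rho g_*\,\overline{g'\cos^2t}+\overline{g(g_*-g)\cos t}\Big]. \tag{6}$$
Expanding at $q=0$ yields
$$A_x(1)=\mathcal O(q^4),\qquad H_x(1)=c_1\big(x(x^\perp)^\top+x^\perp x^\top\big)+\mathcal O(q^4).$$

Suppose that $\lambda A_x(1)+\langle M,H_x(1)\rangle=0$ for all $x$, with $M$ symmetric. The terms of order $q^2$ force $M=\lambda'I$.

Differentiating (6) in $\phi$ at $\phi=0$ gives $qS(q\rho)$, where
$$S(q)=q\,\overline{g''(q\cos t)\cos^2t}+\overline{[g'(1-2g)](q\cos t)\cos t}=\tfrac32(2c_2-c_1^2)q^3+\mathcal O(q^5).$$
By (5), $(\lambda+\lambda')S+\lambda'qS'=0$ on $(0,\infty)$. If $\lambda'\neq0$, then $S$ is a pure power, and hence a nonzero multiple of $q^3$. This contradicts $|S(q)|\le C(1+q)$. Thus $\lambda'=0$, and then $\lambda=0$. ∎

*Proof of Theorem 2.* By Lemma 3, there is a linear combination $K$ of four kernels $K_x$ whose averages satisfy $A(1)=0$ and $H(1)=-I$. By (5), $A'(1)=-2$.

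*Step 1: the ideal system.* For any number $m'$ of neurons with mean $z$, consider
$$\dot w_j=(z-\mathbf e_1)^\perp+\frac{\nu}{m'}\sum_lK(w_j,w_l). \tag{7}$$
Put $y_j=w_j-z$, $\rho=\|z-\mathbf e_1\|$, and $N=\max\{|\rho-1|,\max_j\|y_j\|\}$. Suppose that $N(0)\le d\le1/2$.

For small $\nu$ and $t\le2\pi$, all neurons lie in the disk of radius 4. Each $y_j$ moves by $\mathcal O(\nu)$, and $z$ stays within $\mathcal O(\nu)$ of uniform rotation about $\mathbf e_1$. Since $\sum_ly_l=0$, Taylor's formula gives
$$\frac1{m'}\sum_lK(w_j,w_l)=K(z,z)+\nabla_vK(z,z)\,y_j+\mathcal O\big(\max_l\|y_l\|^2\big).$$
Integrating over one period, we obtain
$$\rho(2\pi)-1=(1-4\pi\nu)(\rho(0)-1)+\mathcal O(\nu d^2+\nu^2),$$
$$y_j(2\pi)=(1-2\pi\nu)\,y_j(0)+\mathcal O(\nu d^2+\nu^2).$$
The constants do not depend on $m'$. Choosing $d$ small and then $\nu$ small gives
$$N(2\pi)\le(1-\pi\nu)d,\qquad N(t)\le2d\quad(0\le t\le2\pi). \tag{8}$$

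*Step 2: the finite chain.* Replace the five infinitesimal disks by small disks and apply Lemma 1. The mean flow becomes $\dot w_j=\frac1m\sum_l\widetilde K(w_j,w_l)$. The kernel $\widetilde K$ is globally bounded and Lipschitz. On $\|v\|,\|w\|\le4$, it is as close to $K_0+\nu K$ as we wish.

Call a neuron *good* if $\|w_j(0)\|\le d/2$, and compute $z$ and $N$ from the good neurons only. Then $N(0)\le d$. If the other neurons form a fraction $\beta$ of the layer, they change each velocity and each output by at most $C\beta$, wherever they move.

Choose the chain accurate enough, then $\beta$ small, then $\zeta$ small. Apply Grönwall's inequality and Lemma 2(b) in the norm $\max_j\|w_j\|$. Over each period, the good neurons of a regular run stay within $\nu d$ of a solution of (7). By (8), $N\le d$ at every multiple of $2\pi$, and $N\le3d$ at all times.

Thus $z$ keeps circling $\mathbf e_1$ at distance $1+\mathcal O(d)$, and $V(\mathbf e_i)=\varrho(z_i)+\mathcal O(d+\beta)$. Since $\varrho$ is strictly increasing and $\mu(\mathbf e_i)\ge1/3$, the run fails at a level depending only on $\varrho$. The oscillating state is $\mathbf e_2$.

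By Markov's inequality, the fraction of bad neurons exceeds $\beta$ with probability at most $\beta^{-1}e^{-d^2/(8\epsilon^2)}$. This bound and Lemma 2(a) are uniform in $m$, which proves the first claim.

*Step 3: regression.* When all neurons equal $w$, the regression flow satisfies
$$\tfrac12\tfrac d{dt}\|w-\mathbf e_1\|^2=-\sum_x\mu(x)\,g(\langle w,x\rangle)\big(\varrho(\langle w,x\rangle)-\varrho(x_1)\big)\langle w-\mathbf e_1,x\rangle .$$
The right side is negative unless $w=\mathbf e_1$. The flow from $w=0$ therefore reaches error $\delta/2$ in finite time.

The full regression field is Lipschitz in the norm $\frac1m\sum_j\|w_j\|$, uniformly in $m$. The initial weights have expected norm $\mathcal O(\epsilon)$. For small $\epsilon$, the full flow thus reaches error $\delta$ with high probability, and its loss never increases. ∎

*Proof of Corollary 1.* Since $c_1\ne0$, the uniform closure of the span of the functions $w\mapsto\varrho(\langle w,x\rangle)$ on $\|w\|\le4$ contains all odd cubic polynomials. The polynomial $h(w)=w_1\|w\|^2-3w_1$ satisfies
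$$h(w)-h(\mathbf e_1)=2w_1^2-3w_1+2\ge7/8\qquad\text{when }\|w-\mathbf e_1\|=1.$$
Approximate $h$ by a finite combination, and balance its coefficients using the point $x=0$, where every critic vanishes. Include these points in $X_0$, and take $d,\beta$ small in the preceding proof. After normalization, we obtain probability vectors $\mathsf q_0,\mathsf q_1$ and $c_3>0$ such that, along every regular run,
$$\langle\mathsf q_1-\mathsf q_0,\,V(\cdot,\theta_k)-\mathcal V\rangle\ge c_3\qquad\text{for all }k.$$

Let $\mathcal U(x)=x_1g(x_1)$. For $a\in\{0,1\}$, define
$$P_a=(1-\alpha)P+\alpha\mathbf 1\mathsf q_a^\top,\qquad r_a=(I-\gamma P_a)\mathcal V-a\alpha c_4(I-\gamma P)\mathcal U .$$
Any adaptive policy perturbs the transitions and rewards by $\mathcal O(\alpha)$. This adds $\mathcal O(\alpha)$ to the error terms in the proof of Lemma 2, so Step 2 remains valid for small $\alpha$.

The value of the policy $\pi$ is $\varrho((1-\pi\alpha c_4)x_1)+\mathcal O(\alpha^2)$, and this expansion may be differentiated in $\pi$. Hence the approximation error is $\mathcal O(\alpha^2)$, and
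$$J'(\omega)=-\pi(1-\pi)\big(\alpha c_4g(1)+\mathcal O(\alpha^2)\big).$$
The score is $a-\pi$, so
$$\bar g_k(x,\omega)=\pi(1-\pi)\alpha\Big[\gamma\langle\mathsf q_1-\mathsf q_0,V(\cdot,\theta_k)-\mathcal V\rangle-c_4\big((I-\gamma P)\mathcal U\big)(x)\Big].$$
For small $c_4>0$ and then small $\alpha$, this is at least $|J'(\omega)|$. ∎

## Appendix C: Preliminary Transformation

From now on, $L\ge2$. Put
$$\iota=\epsilon^{1/L},\qquad W_\ell=\iota\theta^\ell/\sqrt m,\qquad a=b/\sqrt m,\qquad \Pi=I-\hat a\hat a^\top .$$
Let $\varrho_t(y)=\varrho(ty)/t$, which is smooth in $(t,y)$ with $\varrho_0(y)=y$. With $t_\ell=\sqrt m\,\iota^{L-\ell}$, the network (1) becomes
$$V(x)=\frac1m\sum_jb_j\,\varrho\Big(\sqrt m\,\big[W_L\varrho_{t_{L-1}}(W_{L-1}\cdots\varrho_{t_1}(W_1x))\big]_j\Big).$$
All layers are scaled equally, so (2) is projected TD in $W=(W_1,\dots,W_L)$. Its ball has radius $R\sqrt L$, and its center is $\mathcal O(\iota)$ for a fixed initialization.

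For fixed $m$ and $\iota\to0$, the network converges, with its derivatives, to a function of $\bar W=W_L\cdots W_1$. The *limit flow* $\Psi_t$ on the ball $\|W\|\le R\sqrt L$ is
$$\dot W_\ell=(W_L\cdots W_{\ell+1})^\top G\,(W_{\ell-1}\cdots W_1)^\top-\lambda W_\ell. \tag{9}$$
Here $G\in\mathbb R^{m\times2}$ is the mean TD direction with respect to $\bar W$. The multiplier $\lambda\ge0$ vanishes inside the ball.

The matrices $\Delta_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ satisfy
$$\dot\Delta_\ell=-2\lambda\Delta_\ell. \tag{10}$$
Call $W$ *balanced* if all $\Delta_\ell$ vanish. In that case $\bar W^\top\bar W=(W_1^\top W_1)^L$.

Let $\sigma_1>\sigma_2$ be the singular values of $W_1$, with right singular vectors $v_1,v_2$. Then (9) gives
$$\tfrac12\tfrac d{dt}\sigma_i^2=\langle\bar Wv_i,Gv_i\rangle-\lambda\sigma_i^2 .$$
For balanced $W$, the vectors $\bar Wv_i$ are orthogonal with norms $\sigma_i^L$. With $u=\bar Wv_1/\sigma_1^L$, it follows that
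$$\tfrac12\tfrac d{dt}\sigma_2^2\le(\sigma_2^{L-2}\Xi-\lambda)\sigma_2^2,\qquad \Xi:=\|(I-uu^\top)Gv_2\|. \tag{11}$$

The balanced points with $\sigma_2=0$ form an invariant set $\mathcal M$. Its points have the form
$$W_1=n_1p^\top,\qquad W_\ell=\|p\|\,n_\ell n_{\ell-1}^\top\quad(2\le\ell\le L),$$
with $p\in\mathbb R^2$, $\|p\|\le R$, unit vectors $n_\ell$, and $n_L=u$. We choose signs so that $\langle u,a\rangle\ge0$. On $\mathcal M$, the network is
$$V(x)=\Gamma_u(\langle w,x\rangle),\qquad w=\|p\|^{L-1}p,\qquad \Gamma_u(h)=\frac1m\sum_jb_j\varrho(U_jh),\qquad U=\sqrt m\,u .$$
With $y=\|p\|\,\|\Pi u\|$, the first and last layers of (9) give
$$\dot p=\|p\|^{L-1}G^\top u-\lambda p,\qquad \dot y\le\|p\|^{L-1}\|\Pi G\hat p\|-\lambda y. \tag{12}$$

The value function of the counterexample is
$$\mathcal V(x)=\Gamma(x_1),\qquad \Gamma(h)=\mathbb E[B\varrho(Bh)],\qquad B\sim\mathcal N(0,1).$$
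The function $\Gamma$ is bounded and strictly increasing, with $\Gamma'(0)=1$.

## Appendix D: Dynamics of Rank-One Networks

Call $b$ *$\beta$-typical* if its empirical distribution is within $\beta$ of $\mathcal N(0,1)$ in the 4-Wasserstein distance. For fixed $\beta$, this event has probability tending to one as $m\to\infty$.

For a closed disk $D\subset\{x_1<0\}$, let $\mathsf l(\hat p,t)$ be the length of the chord $D\cap\{\langle\hat p,x\rangle=t\}$. This function is bounded and continuous. Put $\kappa(p)=\|\Gamma'\|_{L^2}^2\,\mathsf l(\hat p,0)$.

**Lemma 4.** *Fix $D$, $R$, $\nu\in(0,1]$, and $\zeta_1,p_0>0$. For every sufficiently small $\beta$ and every $\zeta_2>0$, there is a reward process with the following properties. Whenever $b$ is $\beta$-typical and $W\in\mathcal M$ has $p\ne0$ and $\|u-\hat a\|\le\beta$:*

*(a) $\|\Pi G\hat p\|\le\zeta_2$;*

*(b) $\|G^\top u-(w-\mathbf e_1)^\perp\|\le C\nu+\zeta_1$, where $C$ depends only on $D$ and $\varrho$;*

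*(c) if $\|p\|\ge p_0$, then*
$$\|G^\top u-(w-\mathbf e_1)^\perp-\nu\kappa(p)\hat p^\perp\|\le\zeta_1,\qquad \Xi\le\tfrac23\nu\kappa(p)+\zeta_1 .$$

*Moreover, $\Gamma_u\to\Gamma$ uniformly as $\beta\to0$.*

*Proof.* For large $q$, use two disks in (3). The first has radius $1/q$, center $0$, and weight $q^2/\pi$. The second is $qD$, with weight $\nu/q$.

The function $f=\nabla_{\bar W}V$ has rows $a_j\,g(U_j\langle w,x\rangle)\,x^\top$. We have $\frac1m\sum b_j^4\le C$, $\frac1m\sum U_j^2=1$, and $|g(h)-g(h')|\le C|h-h'|^{1/2}$. By Hölder's inequality, $f$ and $\nabla\varphi$ are therefore bounded in $C^{1/2}$ on compact sets, uniformly in $m$ and $u$. By Lemma 1, $G$ can be made uniformly as close to $\mathcal B(f,\varphi)$ as we wish.

*The small disk.* The same estimates give $f=ax^\top+\mathcal O(q^{-3/2})$ and $\nabla\varphi=\langle a,u\rangle w-\mathbf e_1+\mathcal O(q^{-1/2})$ on this disk. Its boundary integral is $a\big((\langle a,u\rangle w-\mathbf e_1)^\perp\big)^\top+\mathcal O(q^{-1/2})$.

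*The large disk.* The contribution of $\mathcal V$ has norm at most $C\oint_{\partial(qD)}|d\Gamma(x_1)|$. This tends to zero because $\Gamma$ is bounded and monotone and $x_1\to-\infty$ on $qD$.

The contribution of $V$ to row $j$ is $a_j$ times the gradient, at $v=U_jw$, of
$$\frac\nu q\,\langle v,w^\perp\rangle\int_{qD}g(\langle v,x\rangle)\,\Gamma_u'(\langle w,x\rangle)\,dx .$$
The factor $\langle v,w^\perp\rangle$ vanishes at that point, so only its derivative contributes. Integrating along chords, we find
$$G=a\big((\langle a,u\rangle w-\mathbf e_1)^\perp\big)^\top+\nu\,\mathsf k\,(\hat p^\perp)^\top+o(1), \tag{13}$$
$$\mathsf k_j=a_j\int g(U_jh)\,\Gamma_u'(h)\,\mathsf l\Big(\hat p,\frac{h}{q\|w\|}\Big)dh .$$
The remainder in (13) is uniformly small once $q$, and then $n$ in Lemma 1, are large. Since $\|\Gamma_u'\|_{L^1}\le C$, we have $\|\mathsf k\|\le C$. This proves (a) and (b).

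*The limit of $\mathsf k$.* As $\beta\to0$, the empirical law of $(b_j,U_j)$ tends to the law of $(B,B)$ in the 2-Wasserstein distance. The map $(b,U)\mapsto bU\,g(U\cdot)\in L^1$ is continuous for $U\ne0$ and has norm at most $C|b|$. Thus $\Gamma_u'\to\Gamma'$ in $L^1$, which gives the last claim of the lemma.

Put $F(t)=\int g(th)\Gamma'(h)\,dh$, a bounded continuous function. Uniformly on $\|p\|\ge p_0$, as $\beta\to0$ and $q\to\infty$,
$$\langle\mathsf k,u\rangle\to\mathsf l(\hat p,0)\,\mathbb E[B^2F(B)]=\kappa(p),\qquad \|\mathsf k\|^2\to\mathsf l(\hat p,0)^2\,\mathbb E[B^2F(B)^2].$$
The first limit gives the first part of (c).

For the second part, the Cauchy–Schwarz inequality yields
$$\mathbb E[B^2F(B)^2]\le\sqrt{2/\pi}\,\|g\|_{L^2}^2\|\Gamma'\|_{L^2}^2 .$$
Let $B'$ be an independent copy of $B$. Monotonicity of $g$ and polar coordinates give
$$\|\Gamma'\|_{L^2}^2\ge\|g\|_{L^2}^2\,\mathbb E\frac{B^2B'^2}{\max(|B|,|B'|)}=\frac{\|g\|_{L^2}^2}{\sqrt\pi}.$$
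The limit of $\|(I-uu^\top)\mathsf k\|^2$ is therefore at most $(\sqrt2-1)\kappa^2\le\frac49\kappa^2$. Since $(I-uu^\top)a\to0$, (c) follows from (13). ∎

Define the energy
$$E(p)=\frac{\|p\|^{L+1}}{L+1}-p_1,\qquad \nabla E=w-\mathbf e_1 .$$
It is strictly convex, has its minimum at $\mathbf e_1$, and vanishes at $0$. For $1<R<(L+1)^{1/L}$, its minimum on the circle $\|p\|=R$ is $E_0=E(R\mathbf e_1)<0$.

We say that a compact set $\mathcal K$ *traps* in an invariant set if $\Psi_T\mathcal K$ lies in the relative interior of $\mathcal K$.

**Lemma 5.** *There exist $R$, $T$, $\beta$, $c>0$, and a reward process such that, for every $\beta$-typical $b$, some set $\mathcal K$ traps in $\mathcal M$ and the following hold.*

*(a) Every solution starting in $\mathcal K$ satisfies $\int_0^T(\lambda-\mathbf 1_{L=2}\,\Xi)\,dt\ge2$. On $[0,T]$, it has $\|V-\mathcal V\|_\mu>2c$, and $V(\mathbf e_2)$ takes values above $2c$ and below $-2c$.*

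*(b) Suppose a solution in $\mathcal M$ tends to $0$ as $t\to-\infty$, satisfies $0<\int_{-\infty}^0\|p\|^{L-1}dt<\infty$, and has $\|u-\hat a\|<\beta$ at all sufficiently early times. Then it enters $\mathcal K$, with $\|V-\mathcal V\|_\mu>2c$ on the way.*

*Proof.* *Step 1: the reference flow.* Consider $\dot p=\|p\|^{L-1}(\nabla E)^\perp-\lambda p$ on the disk $\|p\|\le R$. In the interior, it runs counterclockwise along level curves of $E$. On the boundary,
$$\langle p,(\nabla E)^\perp\rangle=-p_2,\qquad \langle p^\perp,(\nabla E)^\perp\rangle=R^{L+1}-p_1>0 .$$
A solution with $E_0<E<0$ therefore meets the circle in the lower half-plane, slides to $R\mathbf e_1$, and then remains on the level $E_0$.

*Step 2: geometry.* Choose a ray in the open first quadrant that meets $\{E<E_0\}$. Let $D$ be a small disk centered at $\hat p^\perp$, where $\hat p$ is the direction of the ray. For $i=1,2$, put
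$$\mathcal A_i=\{p:\|p\|\le R,\ |E(p)-E_0|\le i\,e_0\}.$$
Take $e_0$ so small that $E(\mathbf e_1)<E<0$ on $\mathcal A_2$ and every level in $\mathcal A_2$ meets the ray. Then $p_1>0$ on $\mathcal A_2$, and
$$\varpi:=\frac{\min\{\|p\|^{L-2}p_2:\ p\in\mathcal A_2\cap\operatorname{supp}\kappa\}}{\max\{R^{L+1}-p_1:\ p\in\mathcal A_2,\ \|p\|=R\}}>0 .$$

For $L=2$, we also need $\varpi\ge0.7$. The ray tangent to the level $E_0$ touches it where $p_1=\|p\|^3=-3E_0/2$. With $R=1+t$, this point has $p_2=\sqrt2\,t+\mathcal O(t^2)$, while $R^3-R=2t+\mathcal O(t^2)$. The ratio tends to $1/\sqrt2>0.7$. It therefore suffices to take $R$ near one, the ray near the tangent ray, and then $D$ and $e_0$ small.

*Step 3: one time window.* Fix $T_0$ such that every reference solution from $\mathcal A_1$ reaches $E\le E_0$ and then completes a full turn by time $T_0$. By compactness, these solutions satisfy $\int_0^{T_0}\kappa\,dt\ge2c_0$ for some $c_0>0$.

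Apply Lemma 4 with $p_0=\min_{\mathcal A_2}\|p\|$, with $\nu$ small, and with $\zeta_1\ll\nu$. Assume for now that $\|u-\hat a\|\le\beta$. By (4) and Lemma 4(b), a solution of (12) from $\mathcal A_1$ stays close to the reference solution. Hence it remains in $\mathcal A_2$, satisfies $\int_0^{T_0}\kappa\,dt\ge c_0$, and has $E(T_0)<E_0+e_0$. By Lemma 4(c),
$$\dot E=\nu\kappa\|p\|^{L-2}p_2-\lambda(R^{L+1}-p_1)+\mathcal O(\zeta_1). \tag{14}$$

If the solution does not touch the circle during the window, then (14) gives $E(T_0)>E(0)$. If it does, integration from the last contact gives $E(T_0)\ge E_0-C\zeta_1$. In both cases $|E(T_0)-E_0|<e_0$.

*Step 4: the projection stays active.* Since $E$ is bounded, (14) implies
$$\int_0^t\lambda\,dt'\ge\varpi\nu\int_0^t\kappa\,dt'-C(1+\zeta_1t).$$
For $L=2$, we also have $\Xi\le\frac23\nu\kappa+\zeta_1$ and $\varpi>2/3$. Thus $\int_0^t(\lambda-\mathbf 1_{L=2}\,\Xi)\,dt'$ grows linearly in $t$. Choose a multiple $T$ of $T_0$ at which it is at least 2. This choice does not depend on $\beta$ or $\zeta_2$.

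Put $y_0=\beta p_0/4$ and $\mathcal K=\{W\in\mathcal M:p\in\mathcal A_1,\ y\le y_0\}$. Take $\zeta_2\le y_0/(2TR^{L-1})$. By (12) and Lemma 4(a),
$$y\le\tfrac32y_0\ \text{ on }[0,T],\qquad y(T)\le(e^{-2}+\tfrac12)y_0<y_0 .$$
Since $\|u-\hat a\|\le\sqrt2\,y/\|p\|$, a first-exit argument justifies the assumption made in Step 3. Hence $\mathcal K$ traps.

Along these solutions, $w$ circles $\mathbf e_1$ at a distance bounded below, and $V(\mathbf e_i)=\Gamma_u(w_i)$. For small $\beta$, this proves (a).

*Step 5: leaving the origin.* Use the clock $\tau=\int_{-\infty}^t\|p\|^{L-1}dt'$. In this clock, the reference solution $p^0$ leaves the origin with velocity $-\mathbf e_2$. It follows the level $E=0$ to the circle and reaches $R\mathbf e_1$ at a finite time $\tau_1$. On $[0,\tau_1]$, it satisfies $E\ge E_0$ and $\|p^0\|\ge2c'\tau$ for some $c'>0$.

As long as $\|u-\hat a\|\le\beta$, (4) and Lemma 4 give
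$$\|p-p^0\|\le C(\nu+\zeta_1)\tau,\qquad y\le\zeta_2\tau .$$
For small $\nu$ and $\zeta_2$, it follows that $\|p\|\ge c'\tau$ and $\|u-\hat a\|\le\sqrt2\,\zeta_2/c'<\beta$. The estimates therefore persist until $\tau_1$, when the solution lies in $\mathcal K$. It stays away from $\mathbf e_1$ throughout, which proves (b). ∎

## Appendix E: Deviation from Rank One

Fix the reward process of Lemma 5, a width $m$, and a $\beta$-typical $b$.

**Lemma 6.** *Every neighborhood of $\mathcal K$ contains a set $\mathcal K^*$ that traps in the whole ball and contains $\Psi_{2T}\mathcal K$ in its interior.*

*Proof.* We first record a general fact. Let $\mathcal N\subset\mathcal N'$ be compact invariant sets, where $\mathcal N$ is the zero set of a continuous function $h\ge0$ on $\mathcal N'$. Suppose that $\mathcal K$ traps in $\mathcal N$ and that $h\circ\Psi_T\le h/2$ near $\mathcal K$.

Choose $d>0$ such that all points of $\mathcal N$ within $d$ of $\Psi_T\mathcal K$ lie in $\mathcal K$. As $t\downarrow0$, the compact sets
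$$\{W\in\mathcal N':\operatorname{dist}(W,\Psi_T\mathcal K)\le d,\ h(W)\le t\}$$
decrease to a subset of $\mathcal K$. For small $t$, the image of such a set lies within $d/2$ of $\Psi_T\mathcal K$ and has $h\le t/2$. The set therefore traps in $\mathcal N'$, and it contains $\Psi_T\mathcal K$ in its relative interior.

We apply this fact twice. The integral $\int_0^T\lambda\,dt$ is continuous in the initial point, as one sees by integrating $\frac d{dt}\|W\|^2$.

First take $\mathcal N=\mathcal M$, let $\mathcal N'$ be the balanced set, and let $h=\sigma_2^2$. By Lemma 5(a), $\int_0^T(\lambda-\sigma_2^{L-2}\Xi)\,dt\ge1$ near $\mathcal K$. Then (11) gives the required contraction.

Next pass from the balanced set to the whole ball, with $h=\sum_\ell\|\Delta_\ell\|$. Since $\int_0^T\lambda\,dt\ge1$ near $\mathcal K$, (10) gives the contraction. ∎

## Appendix F: Main Result

It remains to show that the Gaussian initialization reaches $\mathcal K^*$.

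*Step 1: alignment.* At the origin, $G=aq_0^\top$ for a vector $q_0$ that depends only on the reward process. By Lemma 4(b), $q_0\ne0$. Uniformly in $\iota\le1$, the mean field near the origin is
$$\nabla\mathcal F(W)+\mathcal O(\|W\|^L),\qquad \mathcal F(W)=a^\top W_L\cdots W_1q_0. \tag{15}$$
The initial point is $\iota W^0$, where $W^0=\theta_0/\sqrt m$. After rescaling space by $\iota$ and time by $\iota^{L-2}$, the flow converges on finite intervals to gradient ascent on $\mathcal F$ from $W^0$.

As $m\to\infty$, the following hold with probability tending to one:

- $b$ is $\beta$-typical;
- every $W_\ell^0$ has operator norm at most 3;
- $\|\nabla_{W_L}\mathcal F(W^0)\|\ge\|q_0\|/2$;
- $|\mathcal F(W^0)|\le m^{-1/4}$.

Fix such an initialization. On the unit ball about $W^0$, the gradient and Hessian of $\mathcal F$ are bounded independently of $m$. Gradient ascent therefore raises $\mathcal F$ by a constant, and makes it positive when $m$ is large. From then on, $\frac d{dt}\|W\|^2=2L\mathcal F$ forces $\|W\|\to\infty$.

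Gradient ascent conserves $\Delta_\ell$, $W_1q_0^\perp$, and $\Pi W_L$. Every limit of $W/\|W\|$ is thus balanced and of rank one, with $u=\hat a$ and $\hat p=\hat q_0$. By the inequality of arithmetic and geometric means, these points are exactly the maximizers of $\mathcal F$ on the unit sphere.

*Step 2: growth.* Choose a regular value $f_1$ of $\mathcal F$ on the unit sphere, slightly below the maximum. Let
$$\mathcal C=\{W:\mathcal F(W)\ge f_1\|W\|^L\}.$$
By Step 1, for small $\iota$ the mean flow enters $\mathcal C$ at norm $\mathcal O(\iota)$.

By (15), there is $r_1>0$ such that, for $0<\|W\|\le r_1$, the field points into $\mathcal C$ on its boundary. Inside this part of $\mathcal C$, the derivative $\frac d{dt}\|W\|$ lies between two positive multiples of $\|W\|^{L-1}$. The flow thus reaches norm $r_1$ inside $\mathcal C$, after a time that diverges as $\iota\to0$. We take $r_1$ so small that the error exceeds $2c$ until then.

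Shift time so that the norm $r_1$ is reached at $t=0$. Every sequence $\iota\to0$ has a subsequence along which the flows converge locally uniformly to a solution of (9) on $\mathbb R$. This solution lies in $\mathcal C$ for $t\le0$ and tends to $0$ as $t\to-\infty$. By (10), it is balanced.

*Step 3: the limit has rank one.* If $\mathcal C$ is narrow and $r_1$ is small, then for $t\le0$,
$$\|u-\hat a\|<\beta,\qquad u^\top Gv_1\ge\tfrac34\|a\|\|q_0\|,\qquad \Xi\le\tfrac14\|a\|\|q_0\| .$$
Suppose that $\sigma_2(0)>0$. By (11), $\sigma_2$ is then positive for all $t\le0$, and
$$\tfrac d{dt}\log\sigma_2\le\tfrac13\tfrac d{dt}\log\sigma_1 .$$
Hence $\sigma_2\ge C^{-1}\sigma_1^{1/3}$ for $t\le0$. This contradicts $\sigma_2\le\sigma_1\to0$, so the limit solution lies in $\mathcal M$.

The growth estimate of Step 2 gives $\int_{-\infty}^0\|p\|^{L-1}dt<\infty$. By Lemmas 5(b) and 6, the solution enters the interior of $\mathcal K^*$, with error above $2c$ on the way. This holds for every subsequential limit. It therefore holds for the true mean flow whenever $\iota$ is small enough.

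*Step 4: conclusion.* Take $\mathcal K^*$ so close to $\mathcal K$ that the strict inequalities on $V$ in Lemma 5(a) hold for solutions starting in $\mathcal K^*$. Translate coordinates by $\iota W^0$, so that all flows act on the same ball. By (4), for small $\iota$ the true mean flow also satisfies those inequalities, and its time-$T$ map sends $\mathcal K^*$ into a compact subset of its interior.

Fix such an $\iota$. By Lemma 2(b), every sufficiently regular run follows the mean flow into $\mathcal K^*$, and then returns to $\mathcal K^*$ after each interval of length $T$. Its error is always at least $c$, and $V(\mathbf e_2)$ passes above $c$ and below $-c$ in each interval. The run therefore fails at level $c$. By Lemma 2(a), the conditional probability of failure tends to one as $\eta\to0$.

Finally, a point of $\mathcal M$ with $p=\mathbf e_1$ and $u=\hat a$ lies strictly inside the ball. As $\epsilon\to0$, its output tends to $\Gamma_{\hat a}(x_1)$, which tends to $\mathcal V(x)$ in probability as $m\to\infty$. This gives $\varsigma_{\rm approx}\le\delta$. Averaging over the initialization with Fatou's lemma, first as $\eta\to0$ and then as $\epsilon\to0$, proves Theorem 1. ∎

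## References

[1] X. Ren, N. Bastianello, T. Parisini, and A. A. Malikopoulos, "A communication-efficient decentralized actor-critic algorithm," arXiv:2510.19199, 2025.

[2] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, 1988.

[3] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[4] Y. Ollivier, "Approximate temporal difference learning is a gradient descent for reversible policies," arXiv:1805.00869, 2018.

[5] D. Brandfonbrener and J. Bruna, "Geometric insights into the convergence of nonlinear TD learning," in *ICLR*, 2020.

[6] Q. Cai, Z. Yang, J. D. Lee, and Z. Wang, "Neural temporal-difference learning converges to global optima," in *NeurIPS*, 2019.

[7] P. Xu and Q. Gu, "A finite-time analysis of Q-learning with neural network function approximation," in *ICML*, 2020.

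[8] S. Cayci, S. Satpathi, N. He, and R. Srikant, "Sample complexity and overparameterization bounds for temporal-difference learning with neural network approximation," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[9] H. Tian, I. C. Paschalidis, and A. Olshevsky, "On the performance of temporal difference learning with neural networks," in *ICLR*, 2023.

[10] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *NeurIPS*, 2019.

[11] A. Agazzi and J. Lu, "Temporal-difference learning with nonlinear function approximation: Lazy training and mean field regimes," in *Mathematical and Scientific Machine Learning*, 2022.

[12] Y. Zhang, Q. Cai, Z. Yang, Y. Chen, and Z. Wang, "Can temporal-difference and Q-learning learn representation? A mean-field theory," in *NeurIPS*, 2020.

[13] H. Settai, T. Kozuno, and S. Ito, "On the convergence of semi-gradient TD: A mean field perspective," arXiv:2610.20014, 2026.

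[14] S. Li, D. Zhang, D. Zou, and W. Zhang, "On the feature evolution of temporal difference learning," arXiv:2611.04158, 2026.

[15] S. Arora, N. Cohen, and E. Hazan, "On the optimization of deep networks: Implicit acceleration by overparameterization," in *ICML*, 2018.

[16] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," in *ICLR*, 2021.

[17] S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, and D. Soudry, "On the implicit bias of initialization shape: Beyond infinitesimal mirror descent," in *ICML*, 2021.

[18] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[19] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.
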